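\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\X{{\mathbf X}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\F{{\mathcal F}}
\def\hf{{\widehat f}}
\def\hL{{\widehat L}}

\newtheorem{thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem*{thmA}{Theorem 1}
\newtheorem*{thmB}{Theorem 2}
\newtheorem*{thmC}{Theorem 3}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{ABC-CDE Revisited: Towards a Minimal Proof of the Surrogate Loss Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Approximate Bayesian Computation (ABC), competing estimates of a posterior must be ranked although the posterior is unknown. Izbicki, Lee and Pospisil rank them by a loss computed from accepted simulations. Their main theorem says that this loss, shifted by a constant, is uniformly close to the integrated squared error at the observed data. We show (i) how to prove the theorem, with the same constants, in one short argument that needs no auxiliary lemma and quotes no concentration inequality, (ii) how to obtain the resulting selection guarantee directly, with a better constant, by conditioning on the simulated data, and (iii) when one can drop a boundedness condition that the original proof uses without assuming it. The condition cannot always be dropped: we give a counterexample to the theorem as printed. The argument in (i) shortens the proof by classical means and introduces no new principle.
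\end{abstract}

\section{Introduction}

Many scientific models can be simulated but have no usable likelihood. ABC approximates the posterior $f(\theta|\x_o)$ in such a model by keeping the simulations that fall near the observed data $\x_o$; see \citet{Beaumont} for a review. Different tuning parameters and post-processing methods give different answers, and one has to choose among them. The ABC-CDE method of \citet{ILP}, henceforth ILP, makes this choice with a conditional density estimation (CDE) loss evaluated on held-out accepted simulations. Its main guarantee is ILP's Theorem 3, a deviation bound that is uniform over a finite class of estimators. Their Corollary 1 deduces that the selected estimator is nearly the best in the class.

This note takes up three questions:
\begin{enumerate}[label=(\roman*),nosep]
\item how briefly the uniform bound can be proved from first principles,
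\item whether the selection guarantee needs the uniform bound at all, and
\item which hypotheses the uniform bound really requires.
\end{enumerate}

\medskip
\noindent{\bf Existing Arguments.}
The only proof of the theorem that we know is ILP's. It passes through a population version of the loss. ILP bound the distance from this population loss to the true loss (their Theorem 1), and bound its distance to the empirical loss by quoting the inequality of \citet{Hoeffding} (their Lemma 1). They join the two by a triangle inequality (their Lemma 2) and finish with a union bound.

The loss itself descends from least-squares cross-validation \citep{Rudemo}. Its conditional form is the contrast of \citet{Lacour}, which \citet{BLR} use for estimation at a fixed covariate value. For general oracle inequalities for held-out selection, see \citet{VDL}.

Our tools are borrowed. The exponential Markov inequality is due to Bernstein and \citet{Chernoff}. Bounding the second derivative of a log-moment generating function is the textbook proof of Hoeffding's lemma \citep[Lemma 2.2]{BLM}. Expanding the square and integrating the H\"older condition are steps taken from ILP. Measuring the loss at the sampled covariates, as we do for (ii), follows \citet{Lacour}.

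For (i), we apply the exponential method directly to the error relative to the \emph{true} loss, without centering it. The bias and the sampling error then appear as the two terms of one Taylor expansion. The gain is one of length and self-containment, and it is modest, since ILP's proof is already elementary. There is also a limit to what can be removed, because every proof of the theorem proves Hoeffding's inequality for identically distributed variables (Example \ref{ex:hoeffding}). For (ii), our route differs from ILP's and needs fewer hypotheses than their proof does.

Section \ref{sec:methods} states the results on (i)--(iii). Section \ref{sec:examples} gives two examples that mark their limits. All three theorems are proved in the Appendix, and the proof that answers (i) is Section \ref{app:main}.

\section{Methods}
\label{sec:methods}

We treat in turn the uniform bound (Section \ref{sec:uniform}), method selection (Section \ref{sec:selection}), and the role of the boundedness condition (Section \ref{sec:free}).

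\subsection{Uniform Accuracy of the Estimated Loss}
\label{sec:uniform}

\noindent{\bf Definition of the Losses.}
Let $(\theta',\X')$ be an accepted ABC draw, that is, a draw from the joint law of parameter and data conditioned on $d(\X,\x_o)<\epsilon$. Acceptance depends on the data alone, so $\theta'$ given $\X'$ has density $f(\cdot|\X')$ on the parameter space $\Theta$. The validation sample consists of $B'$ independent copies $(\theta'_k,\X'_k)$.

The candidates $\F=\{\hf_1,\dots,\hf_m\}$ are trained independently of this sample, so we treat them as fixed measurable functions. For $\hf\in\F$, put
\[
g_\theta(\x)=\big(\hf(\theta|\x)-f(\theta|\x)\big)^2,\qquad
L_\x(\hf)=\int g_\theta(\x)\,d\theta .
\]
The true loss is $L_{\x_o}(\hf)$. The estimated surrogate loss $\hL(\hf)$ is the validation-sample average of
\[
W=\int \hf^{\,2}(\theta|\X')\,d\theta-2\hf(\theta'|\X').
\]
With ILP's constant $K_f=\E\int f^2(\theta|\X')\,d\theta$, the error to be controlled is
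\[
\Delta(\hf)=\hL(\hf)+K_f-L_{\x_o}(\hf).
\]
For this to make sense, the true losses are taken to be finite.

\medskip
\noindent{\bf Properties of the Estimated Loss.}
The printed hypotheses of ILP's Theorem 3 are the following.

\begin{Assumption}\label{a:printed}
Every $\hf\in\F$ satisfies $|\hf(\theta|\x)|\le M$ and
$|g_\theta(\x)-g_\theta(\y)|\le K_\theta\, d(\x,\y)^\beta$ for all $\theta,\x,\y$, where $K_H:=\int K_\theta\,d\theta<\infty$.
\end{Assumption}

Write $\delta=K_H\epsilon^\beta$. Then $|L_\x(\hf)-L_{\x_o}(\hf)|\le\delta$ for every accepted $\x$. Since $\hf^{\,2}+f^2\le g_\theta+2Mf$, both $K_f$ and $W$ are finite.

The proof of ILP's Lemma 1 also uses the next inequality, which it presents as a consequence of $|\hf|\le M$.

\begin{Assumption}\label{a:tacit}
For every $\hf\in\F$, $|W|\le M^2+2M$.
\end{Assumption}

It is not a consequence in general, because $\int\hf^{\,2}\,d\theta$ can exceed $M^2$. It does follow in the two settings that ILP mention. If $\Theta$ has measure at most one, as for a Fourier series on $[0,1]$, then $\int\hf^{\,2}\,d\theta\le M^2$. If $\hf(\cdot|\x)$ is a probability density on any $\Theta$, as for a kernel density estimate, then $-2M\le W\le M$.

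\begin{thm}[ILP, Theorem 3]\label{t:main}
Under Assumptions \ref{a:printed} and \ref{a:tacit}, for every $\nu>0$,
\begin{equation}\label{e:main}
\P\Big(\max_{\hf\in\F}|\Delta(\hf)|\ge K_H\epsilon^\beta+\nu\Big)\le 2m\exp\Big(-\frac{B'\nu^2}{2(M^2+2M)^2}\Big).
\end{equation}
\end{thm}

ILP print $K_\epsilon$ in place of $K_H$; their Lemma 2 and Corollary 1 show that $K_H$ is meant. Theorem \ref{t:main} thus has the original constants and covers every case in which the original proof is valid. Assumption \ref{a:tacit} cannot simply be deleted, since \eqref{e:main} is then false (Example \ref{ex:counter}).

\subsection{Method Selection: Bypassing the Uniform Bound}
\label{sec:selection}

Let $\hf^*$ minimize $\hL$ over $\F$, and let $f^*$ minimize $L_{\x_o}$. Once we condition on the simulated data, the quadratic term of $W$ is no longer random, so it need not be bounded. Comparing each candidate directly with $f^*$ also removes $K_f$ and one of the two tails.

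\begin{thm}\label{t:select}
Under Assumption \ref{a:printed} alone, for every $\nu>0$, with probability at least $1-(m-1)e^{-B'\nu^2/(8M^2)}$,
\[
L_{\x_o}(\hf^*)\le L_{\x_o}(f^*)+2(K_H\epsilon^\beta+\nu).
\]
\end{thm}

Because $8M^2\le 2(M^2+2M)^2$, this implies ILP's Corollary 1 exactly as printed.

\subsection{Removing the Boundedness Condition}
\label{sec:free}

The last result is not needed for the other two. It shows that, at the price of a longer proof, Assumption \ref{a:tacit} can usually be dispensed with.

\begin{thm}\label{t:free}
Let $w=M$ if all candidates are nonnegative, and $w=2M$ otherwise. Under Assumption \ref{a:printed} alone, for every $\nu>0$,
\[
\P\Big(\max_{\hf\in\F}|\Delta(\hf)|\ge K_H\epsilon^\beta+\nu\Big)\le 2m\exp\Big(-\frac{B'\nu^2}{4w^2}\Big).
\]
\end{thm}

This implies \eqref{e:main} whenever $2w^2\le(M^2+2M)^2$. Hence the printed theorem is true on every $\Theta$ for all nonnegative estimators, and for signed estimators when $M\ge2\sqrt2-2\approx0.83$.

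\section{Examples}
\label{sec:examples}

\begin{ex}[The theorem contains Hoeffding's inequality]\label{ex:hoeffding}
Let $V$ be any random variable with $|V|\le1$, and let $Q$ be its quantile function. Take $\Theta=(0,1)$, $f(\theta|\x)=1$, and the single candidate $\hf(\theta|\x)=MQ(\theta)$. Both assumptions hold, with $K_H=0$. Here $\Delta(\hf)=-2M(\bar V-\E V)$, where $\bar V$ is the mean of $B'$ independent copies of $V$. Putting $\nu=2Mt$ in \eqref{e:main} and letting $M\to0$ gives
\[
\P(|\bar V-\E V|\ge t)\le 2e^{-B't^2/2}.
\]
This is Hoeffding's two-sided inequality with its usual constant. A proof of Theorem \ref{t:main} that quotes it is therefore quoting a limiting case of the theorem. For this reason, the proof in the Appendix does not quote it.
\end{ex}

\begin{ex}[Assumption \ref{a:printed} alone does not imply \eqref{e:main}]\label{ex:counter}
Let $M=1/100$ and $\Theta=[0,100]$. Let $X$ be uniform on $(-1,1)$, with the usual distance, $x_o=1/2$ and $\epsilon=2$, so that every draw is accepted. Define the posterior and a single candidate as follows.
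\[
\begin{array}{c|ccc}
 & \theta\in[0,25) & \theta\in[25,50) & \theta\in[50,100]\\ \hline
(f,\hf)\text{ for }x<0 & (2M,\,-M) & (0,\,M) & (M,\,M)\\
(f,\hf)\text{ for }x\ge0 & (2M,\,-M) & (2M,\,M) & (0,\,0)\\ \hline
g_\theta(x) & 9M^2 & M^2 & 0
\end{array}
\]
Each $f(\cdot|x)$ integrates to one. As $g_\theta$ does not depend on $x$, Assumption \ref{a:printed} holds with $K_H=0$, and $\E\Delta(\hf)=0$.

Given $X'$, the variable $\hf(\theta'|X')$ equals $\pm M$ with equal probabilities. The integral $\int\hf^{\,2}(\theta|X')\,d\theta$ equals $M$ or $M/2$, according to the sign of $X'$. Therefore
\[
\sigma^2:=\operatorname{Var}W=4M^2+M^2/16=4.0625\,M^2,
\qquad
c^2:=(M^2+2M)^2=4.0401\,M^2 .
\]
Take $\nu=t/\sqrt{B'}$. By the central limit theorem, the left side of \eqref{e:main} tends to $2(1-\Phi(t/\sigma))$ as $B'\to\infty$, where $\Phi$ is the standard normal distribution function. The right side equals $2e^{-t^2/(2c^2)}$. Since $\log(1-\Phi(u))\sim-u^2/2$ as $u\to\infty$ and $\sigma>c$, inequality \eqref{e:main} fails for a large fixed $t$ and all sufficiently large $B'$.
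\end{ex}

\section{Conclusions}

We have revisited the theory of the ABC-CDE surrogate loss in three ways.

First, ILP's uniform bound follows from one Taylor expansion and Markov's inequality. The ingredients are those of the original proof and of the textbook proof of Hoeffding's inequality, merged into a single argument.

Second, the selection guarantee does not depend on the uniform bound. A direct conditional argument proves it under the printed hypotheses, with a smaller failure probability.

Finally, the uniform bound as printed can fail, but only for signed estimators with $M<2\sqrt2-2$ on a parameter space of measure greater than one. We have not determined the exact range of $M$ in which it fails.

\appendix

\section{Proofs}

\subsection{Result on the uniform bound}
\label{app:main}

\begin{thmA}
Let $c=M^2+2M$. Under Assumptions \ref{a:printed} and \ref{a:tacit}, for every $\nu>0$,
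\[
\P\Big(\max_{\hf\in\F}|\Delta(\hf)|\ge\delta+\nu\Big)\le 2m\,e^{-B'\nu^2/(2c^2)}.
\]
\end{thmA}

\begin{proof}
For each $\hf$, the error $\Delta(\hf)$ is the mean of $B'$ independent copies of the bounded variable $Z=W+K_f-L_{\x_o}(\hf)$. Let $\psi(\lambda)=\log\E e^{\lambda Z}$. Since $\E[\hf(\theta'|\X')\mid\X']=\int\hf f\,d\theta$, and $Z-W$ is constant,
\[
|\psi'(0)|=\Big|\E\int\big(g_\theta(\X')-g_\theta(\x_o)\big)\,d\theta\Big|\le\delta,
\qquad
\psi''(\lambda)=\frac{\E W^2e^{\lambda W}}{\E e^{\lambda W}}-\Big(\frac{\E We^{\lambda W}}{\E e^{\lambda W}}\Big)^2\le c^2 .
\]
As $\psi(0)=0$, Taylor's theorem gives
\begin{equation}\label{e:taylor}
\psi(\lambda)\le|\lambda|\delta+c^2\lambda^2/2\qquad(\lambda\in\mathbb R).
\end{equation}
Take $\lambda=\nu/c^2$. On the event in question, at least one of the $2m$ positive variables $e^{B'\lambda(\pm\Delta(\hf)-\delta-\nu)}$ is at least $1$. By independence and \eqref{e:taylor}, each has expectation
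\[
e^{B'(\psi(\pm\lambda)-\lambda\delta-\lambda\nu)}\le e^{B'(c^2\lambda^2/2-\lambda\nu)}=e^{-B'\nu^2/(2c^2)} .
\]
Markov's inequality, applied to their sum, completes the proof.
\end{proof}

\subsection{Result on method selection}

The remaining proofs use Hoeffding's lemma: if $V$ takes values in an interval of length $2r$, then
\begin{equation}\label{e:lemma}
\E e^{\lambda(V-\E V)}\le e^{r^2\lambda^2/2}\qquad(\lambda\in\mathbb R).
\end{equation}
This is the computation above, with $Z=V-\E V$ and with $W$ equal to $V$ minus the midpoint of the interval.

\begin{thmB}
Under Assumption \ref{a:printed}, for every $\nu>0$,
\[
\P\big(L_{\x_o}(\hf^*)>L_{\x_o}(f^*)+2\delta+2\nu\big)\le(m-1)e^{-B'\nu^2/(8M^2)}.
\]
\end{thmB}

\begin{proof}
Condition on $\X'_1,\dots,\X'_{B'}$. Fix one of the at most $m-1$ candidates with $L_{\x_o}(\hf)>L_{\x_o}(f^*)+2\delta+2\nu$. The variables $(\hf-f^*)(\theta'_k|\X'_k)$ are conditionally independent and lie in $[-2M,2M]$. Subtract their conditional means to obtain $\xi_k$, with average $\bar\xi$. Expanding the squares,
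\[
\hL(\hf)-\hL(f^*)=\frac1{B'}\sum_{k=1}^{B'}\big(L_{\X'_k}(\hf)-L_{\X'_k}(f^*)\big)-2\bar\xi>2\nu-2\bar\xi .
\]
So $\hf$ can be selected only if $\bar\xi>\nu$. By \eqref{e:lemma} and Markov's inequality with $\lambda=\nu/(4M^2)$, this has conditional probability at most $e^{B'(2M^2\lambda^2-\lambda\nu)}=e^{-B'\nu^2/(8M^2)}$. Sum over these candidates and take expectations.
\end{proof}

\subsection{Result on removing the boundedness condition}

\begin{thmC}
Suppose that all candidates take values in $[M-w,M]$, where $w\in\{M,2M\}$. Under Assumption \ref{a:printed}, for every $\nu>0$,
\[
\P\Big(\max_{\hf\in\F}|\Delta(\hf)|\ge\delta+\nu\Big)\le 2m\,e^{-B'\nu^2/(4w^2)}.
\]
\end{thmC}

\begin{proof}
It suffices to prove \eqref{e:taylor} with $c^2=2w^2$, since the rest of the proof of Theorem \ref{t:main} uses no other bound. Split $g_\theta=p_\theta+q_\theta$, where $p_\theta=\min(g_\theta,M^2)$ and $q_\theta=\max(g_\theta-M^2,0)$. Define
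\[
D(\x)=\int\big(q_\theta(\x)-f^2(\theta|\x)\big)\,d\theta,\qquad
b(\x)=\E\int\big(p_\theta(\x)+q_\theta(\X')-g_\theta(\x_o)\big)\,d\theta .
\]
We have $\E[W\mid\X'=\x]=\int p_\theta(\x)\,d\theta+D(\x)$ and $K_f=\E\int q_\theta(\X')\,d\theta-\E D(\X')$. Hence
\[
\E[Z\mid\X']=b(\X')+D(\X')-\E D(\X').
\]

Both $p_\theta$ and $q_\theta$ are nondecreasing functions of $g_\theta$, so $p_\theta(\x)+q_\theta(\y)$ lies between $g_\theta(\x)$ and $g_\theta(\y)$. For accepted $\x$ and $\y$, it is therefore within $K_\theta\epsilon^\beta$ of $g_\theta(\x_o)$. This gives $|b(\X')|\le\delta$.

Next, pointwise,
\[
-2Mf\ \le\ q_\theta-f^2=\max\big(\hf^{\,2}-M^2-2\hf f,\ -f^2\big)\ \le\ 2(w-M)f .
\]
The upper bound holds because $\hf^{\,2}\le M^2$, $-\hf\le w-M$ and $w\ge M$. For the lower bound, if $f\le2M$, then $-f^2\ge-2Mf$. If $f>2M$, then $g_\theta\ge(f-M)^2$, so $q_\theta-f^2\ge(f-M)^2-M^2-f^2=-2Mf$. Integrating over $\theta$ shows that $D$ takes values in an interval of length $2w$.

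Given $\X'$, the only random term of $Z$ is $-2\hf(\theta'|\X')$, which also lies in an interval of length $2w$. Applying \eqref{e:lemma} first given $\X'$, and then to $D(\X')$, we obtain
\[
\E e^{\lambda Z}\le e^{|\lambda|\delta+w^2\lambda^2/2}\;\E e^{\lambda(D(\X')-\E D(\X'))}\le e^{|\lambda|\delta+w^2\lambda^2}. \qedhere
\]
\end{proof}

\end{document}
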